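\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\begin{document}
\title{On Guessing the Message over Quadratically Constrained AVCs When the Jammer Is Stronger}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Gaussian arbitrarily varying channel (AVC) with peak power constraints $P$ on the transmitter and $\Lambda$ on the jammer. The encoder is stochastic, there is no common randomness, and the jammer knows the message but not the codeword. For $\rho=\Lambda/P\ge1$ the capacity is zero. We ask how likely the receiver can still be to output the correct message.

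List decoding suggests the answer $1/(\lfloor\rho\rfloor+1)$. We show that this is right for $1\le\rho<2$ and wrong in general. At $\rho=2$, success probability $7/18$ is achievable at every rate below the common-randomness capacity $C$. For large $\rho$ and positive rates below $(1-\rho^{-1/2})C$, the reciprocal of the optimal success probability lies between $\rho-O(\sqrt{\rho\log\rho})$ and $\rho-0.7\sqrt\rho$. For all but countably many $\rho$ we also characterize the optimum exactly in the limit of small positive rate. It is the value of an isoperimetric problem for multinomial distributions, and it does not depend on the noise variance.
\end{abstract}

\section{Introduction}

Alice reports on Harry's activities to Bob over $n$ uses of a Gaussian channel with noise variance $\sigma^2$, and Harry jams her. Their energy budgets are $nP$ and $n\Lambda$. Harry knows the code and the report. The only thing hidden from him is the outcome of Alice's coin tosses, which is hidden from Bob as well. This is the model of Haddadpour, Jafari Siavoshani, Bakshi and Jaggi~\cite{HJBJ}. Its capacity is
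\[
C=\tfrac12\log\Big(1+\frac{P}{\Lambda+\sigma^2}\Big)
\]
when $P>\Lambda$. Otherwise Harry can send a forged report, and the capacity is zero. We use $C$ for this expression in both regimes.

Suppose that Harry is the stronger party, and that Bob must act on a single report anyway. How often can he be right? Put $\rho=\Lambda/P$ and $L=\lfloor\rho\rfloor+1$. Harry can afford to superimpose $L-1$ nearly orthogonal forged codewords. Bob then seems to face $L$ interchangeable candidates, so one expects the answer $1/L$.

Alice and Bob can do better. Take $\rho=2$. Alice tosses a private \emph{tag} $\pm$. She sends it at small amplitude in one reserved direction, and she also encodes it together with her message. If Harry forges two codewords, Bob recovers three candidates, each with a tag. He subtracts what he received in the reserved direction from the sum of the three tags. The resulting offset does not depend on Alice's tag. Harry's energy constraint turns out to exclude, for every value of the offset, one of the forged pairs $++$ and $--$. Say that it excludes $++$. Bob then guesses as follows.
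\begin{itemize}
\item On tags $-,-,-$ he picks uniformly.
\item On $-,-,+$ he picks the $+$ with probability $4/9$, and otherwise a random $-$.
\item On $-,+,+$ he picks a random $+$.
\end{itemize}
Against $--$ he is right with probability $\frac12\cdot\frac13+\frac12\cdot\frac49=\frac7{18}$. Against $-+$ he is right with probability $\frac12\cdot\frac5{18}+\frac12\cdot\frac12=\frac7{18}$. Both exceed $1/3$.

We prove that schemes of this kind work against every jamming vector, and that they are optimal in the limit of small rate, outside a countable set of $\rho$. We also measure the gain. For large $\rho$, and at rates up to $(1-\rho^{-1/2})C$, it is worth $\rho^{1/2+o(1)}$ of Harry's forgeries.

\subsection{Relationship with prior work}

AVCs, and the attack in which the jammer imitates the sender, go back to Blackwell, Breiman and Thomasian~\cite{BBT}. The following results are the closest to ours; see also Table~\ref{tab}.
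\begin{itemize}
\item \emph{Unique decoding.} The Gaussian capacity was found by Hughes and Narayan~\cite{HN} with common randomness, and by Csisz\'ar and Narayan~\cite{CN} for deterministic codes and average error. For $\rho\ge1$, the converse in~\cite{HJBJ} gives error at least $1/4$. Its proof gives $1/2-o(1)$.
\item \emph{List decoding.} Hosseinigoki and Kosut~\cite{HK} showed that, under average error, Gaussian list codes achieve $C$ if the list size exceeds $\rho$, and have zero capacity if it is less than $\rho$. Guessing uniformly from their list succeeds with probability about $1/L$. Their converse uses a superposition of codewords that meets the power constraint with positive probability. This keeps the error away from zero but does not determine it. For finite alphabets see~\cite{Hug,SG,ZJB}, and~\cite{BSP} for $\epsilon$-capacities under list decoding.
\item \emph{Average power constraints.} Non-vanishing error probabilities are also studied in~\cite{HN}. There they come from relaxed power constraints, and common randomness is available.
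\end{itemize}
We know of no earlier work that determines the optimal success probability for $\rho\ge2$, or shows that it can exceed $1/L$.

Our codebook lemma adapts the doubly exponential estimates and net arguments of~\cite{CN,HJBJ}. Our converses start from a weighted form of the symmetrization argument of~\cite{BBT,Hug,HK}. We also use the weighted Hall theorem and an energy increment argument, as in Szemer\'edi's regularity lemma.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
&\textbf{Regime}&\textbf{Success probability}\\
\hline
Haddadpour et al.~\cite{HJBJ}&$\rho\ge1$&$\le1/2$\\
\hline
From~\cite{HK} (average error)&$R<C$&$\ge1/L$\\
\hline
This work&$\rho=2$, $R<C$&$\ge7/18$\\
\hline
This work&$\rho\to\infty$, $R<(1-\rho^{-1/2})C$&$1/(\rho-\rho^{1/2+o(1)})$\\
\hline
This work&$R\downarrow0$, all but countably many $\rho$&$G(\rho)$ of Definition~\ref{def:G}\\
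\hline
\end{tabular}
\caption{Optimal asymptotic success probability at rate $R>0$ without common randomness.}
\label{tab}
\end{table}

\section{Notation and Problem Statement}

\subsection{Notation}
Logarithms are natural, $[M]=\{1,\dots,M\}$ and $x_+=\max(x,0)$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. All signals are divided by $\sqrt{nP}$, and we set $\rho=\Lambda/P>0$ and $\nu=\sigma^2/P\ge0$.

\subsection{Problem Statement}
The channel output is $Y=X+s+V\in\mathbb R^n$, where
\[
\|X\|\le1,\qquad \|s\|^2\le\rho,\qquad V\sim N\big(0,\tfrac\nu nI_n\big).
\]
A code consists of a stochastic encoder $\Psi$ from $[M]$ to the unit ball and a deterministic decoder $\phi:\mathbb R^n\to\{0\}\cup[M]$. The encoder's randomness is independent of $V$. The \emph{success probability} of the code is
\[
\min_{i\in[M]}\ \inf_{\|s\|^2\le\rho}\ \Pr\big[\phi(\Psi(i)+s+V)=i\big].
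\]
This is one minus the maximum error probability of~\cite{HJBJ}.

\begin{definition}
For $R>0$, let $p_n(R)$ be the supremum of the success probability over codes with $M=\lceil e^{nR}\rceil$. Put $\underline p(R)=\liminf_np_n(R)$ and $\overline p(R)=\limsup_np_n(R)$.
\end{definition}

\section{Main Results}

A \emph{tag system} $\set T$ consists of a finite set $\set A$, positive probabilities $(q_a)_{a\in\set A}$ summing to one, and vectors $u_a\in\mathbb R^d$ with $\|u_a\|<1$. The dimension $d$ is arbitrary. Put $r_a=1-\|u_a\|^2$.

A \emph{profile} is a vector $N\in\mathbb Z_{\ge0}^{\set A}$ of tag counts, and its \emph{size} is $\sum_aN_a$. Its weight, and its cost at offset $w\in\mathbb R^d$, are
\[
\omega(N)=\prod_a\frac{q_a^{N_a}}{N_a!},\qquad
\mathrm{cost}_w(N)=\sum_aN_ar_a+\Big\|\sum_aN_au_a-w\Big\|^2 .
\]
A nonempty family $\set F$ of profiles is \emph{$\rho$-admissible} if a single $w$ satisfies $\mathrm{cost}_w(N)\le\rho$ for all $N\in\set F$. Its \emph{upper shadow} is $\partial\set F=\{N+e_a:N\in\set F,\ a\in\set A\}$, where $e_a$ is the $a$th unit vector. The weight of a family is the sum of the weights of its members.

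\begin{definition}\label{def:G}
\[
G_{\set T}(\rho)=\min_{\set F\ \rho\text{-admissible}}\frac{\omega(\partial\set F)}{\omega(\set F)},\qquad
G(\rho)=\sup_{\set T}G_{\set T}(\rho).
\]
\end{definition}
The function $G$ is nonincreasing. We write $G(\rho-)$ for its left limit.

\begin{theorem}\label{thm:formula}
Let $\rho>0$ and $\nu\ge0$.
\begin{enumerate}
\item[(a)] For every tag system, $\underline p(R)\ge G_{\set T}(\rho)$ whenever
\[
0<R<R_{\set T}:=-\tfrac12\log\Big(1-\frac{r_{\min}}{r_{\max}+\rho+\nu}\Big).
\]
\item[(b)] For every $R>0$, $\overline p(R)\le G(\rho-)$.
\end{enumerate}
Hence at every continuity point of $G$, and so for all but countably many $\rho$,
\[
\lim_{R\downarrow0}\underline p(R)=\lim_{R\downarrow0}\overline p(R)=G(\rho).
\]
\end{theorem}

\begin{theorem}\label{thm:small}
Let $\nu\ge0$.
\begin{enumerate}
\item[(a)] If $1\le\rho<2$ and $0<R<C$, then $\underline p(R)=\overline p(R)=1/2$.
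\item[(b)] If $2\le\rho<5/2$ and $0<R<\frac12\log\big(1+\frac{2-\rho/2}{\rho+\nu}\big)$, then $\underline p(R)\ge7/18$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:large}
There are absolute constants $K$ and $\rho_0$ such that, for $\rho\ge\rho_0$, $\nu\ge0$ and $0<R<(1-\rho^{-1/2})C$,
\[
\frac1{\rho-0.7\sqrt\rho}\ \le\ \underline p(R)\ \le\ \overline p(R)\ \le\ \frac1{\rho-K\sqrt{\rho\log\rho}} .
\]
The upper bound holds for every $R>0$.
\end{theorem}

\begin{remark}
The gain over $1/L$ depends on two features of the model. First, the encoder must be stochastic. Otherwise a jammer with $\rho\ge1$ who knows the message cancels the codeword. Second, the jammer's constraint must be a peak constraint. If only his expected energy is bounded, he can send the sum of $L-1$ independent centered codewords. The proof of Lemma~\ref{lem:sym} with $g\equiv1$ then bounds the success probability by $1/L+o(1)$.
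\end{remark}

\begin{remark}
Our converses use only the success probability averaged over messages, so they also apply to the model of~\cite{CN}. We do not know whether the factor $\sqrt{\log\rho}$ in Theorem~\ref{thm:large} is needed, and we have no closed form for $G(\rho)$ when $\rho\ge2$.
\end{remark}

\section{Proof of Main Results}

We begin with three observations about a fixed tag system.
\begin{enumerate}
\item[(O1)] Profiles of different sizes have disjoint shadows. The minimum in Definition~\ref{def:G} is therefore attained by a family whose profiles all have one size.
\item[(O2)] If that size is $k$, then $k!\,\omega(\set F)$ is the probability that $k$ independent tags with law $q$ have their profile in $\set F$. Adding one more tag to such a sample gives a profile in $\partial\set F$. Hence $\omega(\partial\set F)/\omega(\set F)\ge1/(k+1)$.
\item[(O3)] There is a $\rho'>\rho$ such that every $\rho'$-admissible family is $\rho$-admissible. Indeed, $r_{\min}>0$, so only finitely many families are $(\rho+1)$-admissible. For each of them $\max_{N\in\set F}\mathrm{cost}_w(N)$ attains its minimum over $w$.
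\end{enumerate}

\subsection{Achievability proof of Theorem~\ref{thm:formula}}

Fix $\set T$ and $R<R_{\set T}$, and put $n'=n-d-1$. Choose $0<\tau_0<\tau_1<\sqrt{r_{\min}}$ and $B>r_{\max}+\rho+\nu$ such that
\begin{equation}\label{eq:rate}
R<-\tfrac12\log(1-\tau_0^2/B).
\end{equation}
A \emph{label} is a triple $c=(i,a,t)\in[M]\times\set A\times[n^2]$, and $a(c)$ denotes its tag. The first lemma confines the false candidates to a bounded set that depends on the jamming vector alone.

\begin{lemma}[Codebook]\label{lem:code}
There are a constant $L_0$, a sequence $\varepsilon_n\to0$ and, for large $n$, unit vectors $z_c\in\mathbb R^{n'}$ with the following properties. Let $s\in\mathbb R^{n'}$ satisfy $\|s\|^2\le\rho$, and put $\set H(s)=\{c:\ip s{z_c}\ge\tau_0\}$. Then $|\set H(s)|\le L_0$.

Further, fix $i$ and $a$. Let $c^*=(i,a,T)$ with $T$ uniform on $[n^2]$, and let $W\sim N(0,\frac\nu nI_{n'})$ be independent of $T$. With probability at least $1-\varepsilon_n$, both of the following hold.
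\begin{enumerate}
\item[(i)] The numbers $\ip s{z_{c^*}}$ and $\ip W{z_{c^*}}$, and the numbers $\ip{z_{c^*}}{z_c}$ and $\ip W{z_c}$ for all $c\in\set H(s)$, have absolute value at most $\varepsilon_n$.
\item[(ii)] Every $c$ with $\ip{\sqrt{r_a-1/n}\,z_{c^*}+s+W}{z_c}\ge\tau_1$ belongs to $\set H(s)\cup\{c^*\}$.
\end{enumerate}
\end{lemma}
The proof is in the appendix.\footnote{We cannot use Lemma~1 of~\cite{HJBJ} here. It is stated without the hypothesis $P>\Lambda$, but it cannot hold in that generality, since it would give vanishing error when $P<\Lambda$.} The next lemma supplies Bob's guessing rule.

\begin{lemma}[Guessing rule]\label{lem:hall}
Let $\set S$ be $\rho$-admissible. There are numbers $\pi(a|N')\ge0$, with $\sum_a\pi(a|N')\le1$ and $\pi(a|N')=0$ when $N'_a=0$, such that
\[
\sum_aq_a\frac{\pi(a|N+e_a)}{N_a+1}=G_{\set T}(\rho)\qquad\text{for every }N\in\set S .
\]
\end{lemma}
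\begin{proof}
Every nonempty $\set F\subseteq\set S$ is admissible, so $\omega(\partial\set F)\ge G_{\set T}(\rho)\,\omega(\set F)$. By the weighted Hall theorem (max-flow min-cut), there is a flow $f(N,a)\ge0$ on the edges $N\to N+e_a$, $N\in\set S$, with outflow $G_{\set T}(\rho)\omega(N)$ at each $N\in\set S$ and inflow at most $\omega(N')$ at each $N'\in\partial\set S$.

Put $\pi(a|N+e_a)=f(N,a)/\omega(N+e_a)$, and let all other values of $\pi$ be zero. The claim follows from $\omega(N+e_a)=\omega(N)q_a/(N_a+1)$.
\end{proof}

\emph{Encoder.} To send $i$, Alice draws independently $a\sim q$, $T$ uniform on $[n^2]$, and $U$ uniform on $[0,1)$. With $c^*=(i,a,T)$ she transmits
\[
\big(u_a,\ \sqrt{r_a-1/n}\,z_{c^*},\ U/\sqrt n\big)\in\mathbb R^d\times\mathbb R^{n'}\times\mathbb R .
\]
This vector has norm at most $1$. Subscripts $1,2,3$ will refer to the three blocks. For every $s$, the fractional part of $\sqrt n\,Y_3$ is uniform and independent of $(a,T,V)$. A deterministic decoder can therefore simulate coin tosses, and we describe a randomized one.

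\emph{Decoder.} Take $\rho'$ from (O3). Choose $\delta\in(0,1)$ such that
\[
(1-\delta)\sqrt{r_{\min}}\ge\tau_1,\qquad \frac{1+\delta L_0}{(1-\delta)^2}\,\rho<\rho' .
\]
For a set $\set L$ of labels, let $\set L^\circ$ consist of those $c\in\set L$ for which $|\ip{z_c}{z_{c'}}|\le\delta$ for all other $c'\in\set L$. Bob draws $\theta$ uniformly from $[1-\delta,1-\delta/2]$ and computes
\[
\set L=\big\{c:\ip{Y_2}{z_c}\ge\theta\sqrt{r_{a(c)}}\big\},\qquad
w=\sum_{c\in\set L^\circ}u_{a(c)}-Y_1 .
\]
The family $\set S(w)=\{N:\mathrm{cost}_w(N)\le\rho'\}$ is empty or $\rho$-admissible. Fix a rule from Lemma~\ref{lem:hall} for each of the finitely many admissible families. Let $\pi_w$ be the rule for $\set S(w)$, or zero if $\set S(w)$ is empty.

If $\set L^\circ$ has profile $N'$, Bob picks the tag $a'$ with probability $\pi_w(a'|N')$. He outputs the message of a uniformly chosen label in $\set L^\circ$ with that tag. With the remaining probability he outputs $0$.

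\emph{Analysis.} Fix $i$ and $s$. All $o(1)$ terms below are uniform in both. Put
\[
\set L_0=\big\{c:\ip{s_2}{z_c}\ge\theta\sqrt{r_{a(c)}}\big\}\subseteq\set H(s_2).
\]
Let $N$ be the profile of $\set L_0^\circ$, and let $w_0=\sum_bN_bu_b-s_1-V_1$. The pair $(N,w_0)$ is a function of $(s,\theta,V_1)$, so it is independent of Alice's tag.

With probability $1-o(1)$, the conclusions of Lemma~\ref{lem:code} hold and $\theta$ is at distance more than $2\varepsilon_n/\sqrt{r_{\min}}$ from each of the at most $L_0$ numbers $\ip{s_2}{z_c}/\sqrt{r_{a(c)}}$, $c\in\set H(s_2)$. On this event $\set L$ is the disjoint union of $\set L_0$ and $\{c^*\}$. By (i) we also have $\set L^\circ=\set L_0^\circ\cup\{c^*\}$. Thus $N'=N+e_a$ and $w=w_0$.

The Gram matrix of $(z_c)_{c\in\set L_0^\circ}$ has operator norm at most $1+\delta L_0$. Hence
\[
(1-\delta)^2\sum_bN_br_b\le\sum_{c\in\set L_0^\circ}\ip{s_2}{z_c}^2\le(1+\delta L_0)\|s_2\|^2 .
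\]
Since $d$ is fixed, $\|V_1\|\to0$ in probability. So, with probability $1-o(1)$,
\[
\mathrm{cost}_{w_0}(N)=\sum_bN_br_b+\|s_1+V_1\|^2\le\rho',
\]
which means $N\in\set S(w_0)$. By independence and Lemma~\ref{lem:hall}, Bob selects $c^*$ with probability at least
\[
\Ex\Big[\mathbf 1\{N\in\set S(w_0)\}\sum_aq_a\frac{\pi_{w_0}(a|N+e_a)}{N_a+1}\Big]-o(1)=G_{\set T}(\rho)-o(1).
\]
This proves Theorem~\ref{thm:formula}(a).

\subsection{Achievability proofs of Theorems~\ref{thm:small} and~\ref{thm:large}}

The system with the single tag $u=0$ has $G_{\set T}(\rho)=1/L$ and $R_{\set T}=C$. This gives the lower bound in Theorem~\ref{thm:small}(a).

For the other bounds take two equiprobable tags $\pm\alpha\in\mathbb R$. By concavity of the logarithm,
\begin{equation}\label{eq:RT}
R_{\set T}=\tfrac12\log\Big(1+\frac{1-\alpha^2}{\rho+\nu}\Big)\ge(1-\alpha^2)C .
\end{equation}
Identify a profile of size $k$ with its number $j$ of plus signs. Its weight is $b_k(j)/k!$, where $b_k(j)=2^{-k}\binom kj$, and its cost is $k(1-\alpha^2)+(\alpha(2j-k)-w)^2$.

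The maximal runs of consecutive integers in a family have disjoint shadows. It therefore suffices to consider a run $\set F=\{l,\dots,l+D\}$. If this run is admissible, then
\begin{equation}\label{eq:adm}
\alpha^2D^2\le\rho-k(1-\alpha^2).
\end{equation}
Pascal's rule gives
\begin{equation}\label{eq:run}
\frac{\omega(\partial\set F)}{\omega(\set F)}=\frac{1+\chi}{k+1},\qquad
\chi=\frac{b_k(l-1)+b_k(l+D+1)}{2\sum_{j=l}^{l+D}b_k(j)} .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:small}(b)]
Choose $\alpha^2\in(\frac{\rho-2}2,\frac14)$ close enough to the left endpoint that $R<R_{\set T}$. Apply \eqref{eq:adm} and \eqref{eq:run}.
\begin{itemize}
\item For $k\le1$ the ratio is at least $1/2$.
\item For $k=2$ we have $D\le1$, and the possible ratios are $2/3$, $1/2$ and $7/18$.
\item For $k=3$ only $D=0$ can occur, and the possible ratios are $5/8$ and $5/12$.
\item For $k\ge4$ no run is admissible.
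\end{itemize}
Hence $G_{\set T}(\rho)\ge7/18$.
\end{proof}

For large $\rho$ we use the decreasing function
\[
\ell(z)=\frac{2e^{-z^2/2}}{\int_{-z}^ze^{-y^2/2}\,dy}\quad(z>0),\qquad \ell(1)=0.7088\ldots
\]

\begin{lemma}\label{lem:binom}
Fix $z>0$. As $k\to\infty$, we have $\sqrt k\,\chi\ge\ell(z)-o(1)$ uniformly over all runs with $D\le z\sqrt k$.
\end{lemma}
\begin{proof}
By symmetry we may assume $l+D/2\ge k/2$. If $l-1\ge k/2+k^{0.6}$, then $b_k(j+1)\le(1-k^{-0.4})b_k(j)$ for $j\ge l-1$. This gives $\chi\ge k^{-0.4}/2$, which suffices.

Otherwise every index in \eqref{eq:run} is within $O(k^{0.6})$ of $k/2$. In this range Stirling's formula gives, uniformly,
\[
b_k(j)=(1+o(1))\sqrt{2/(\pi k)}\,e^{-x_j^2/2},\qquad x_j=(2j-k)/\sqrt k .
\]
Write $x_j=x+y_j$, where $y_l,\dots,y_{l+D}$ are symmetric about zero, and put $y=(D+2)/\sqrt k$. Pairing opposite terms gives
\[
\chi=(1+o(1))\frac{e^{-y^2/2}\cosh(xy)}{\sum_je^{-y_j^2/2}\cosh(xy_j)}
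\ge(1-o(1))\frac{e^{-y^2/2}}{\sum_je^{-y_j^2/2}} .
\]
The intervals of length $2/\sqrt k$ centered at the $y_j$ do not overlap and lie in $[-y,y]$. Comparing the sum with an integral, we get $\sqrt k\,\chi\ge(1-o(1))\ell(y)$. Finally, $y\le z+o(1)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:large}]
We have $\ell'=-z\ell-\ell^2$. The derivative of $\ell$ with respect to $z^2$ is thus $-(\ell+\ell^2/z)/2$, which is increasing. So $\ell$ is convex in $z^2$, and
\begin{equation}\label{eq:tangent}
\ell(z)\ge\ell(1)-\kappa(z^2-1),\qquad \kappa=\tfrac12\big(\ell(1)+\ell(1)^2\big)<1 .
\end{equation}
Take $\alpha^2=\kappa/\sqrt\rho$. By \eqref{eq:RT}, $R_{\set T}\ge(1-\rho^{-1/2})C$.

Suppose that, along a sequence $\rho\to\infty$, there are admissible runs with $(k+1)/(1+\chi)>\rho-0.7\sqrt\rho$. Then $\rho-0.7\sqrt\rho-1<k\le\rho/(1-\alpha^2)$. We may therefore assume that $(\rho-k)/\sqrt\rho$ converges to some $t\ge-\kappa$. By \eqref{eq:adm}, $\limsup D^2/k\le1+t/\kappa$. For every $z>\sqrt{1+t/\kappa}$, Lemma~\ref{lem:binom} now gives
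\[
\frac{k+1}{1+\chi}\le\rho-\big(t+\ell(z)-o(1)\big)\sqrt\rho .
\]
By \eqref{eq:tangent}, $t+\ell(z)>0.7$ when $z^2$ is close enough to $1+t/\kappa$. This is a contradiction. Hence $G_{\set T}(\rho)\ge1/(\rho-0.7\sqrt\rho)$ for all large $\rho$, and Theorem~\ref{thm:formula}(a) applies.
\end{proof}

\subsection{Converse proofs of Theorems~\ref{thm:formula} and~\ref{thm:small}}

Harry will send a shifted sum of $k$ codewords. He draws them from a reweighted product law, which lets him obey his peak constraint with probability one.

\begin{lemma}[Weighted symmetrization]\label{lem:sym}
Let $(I,X)$ be a random message and codeword, independent of $V$, with $\max_i\Pr[I=i]\le\beta$. Suppose that $\Pr[\phi(X+s+V)=I]\ge p$ whenever $\|s\|^2\le\rho$. Fix $w\in\mathbb R^n$. Let $g(x_1,\dots,x_k)\ge0$ be bounded and measurable, and zero whenever $\|\sum_lx_l-w\|^2>\rho$.

Let $(I_j,X_j)$, $0\le j\le k$, be independent copies of $(I,X)$, and put $g_j=g((X_l)_{l\ne j})$. Then
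\[
(k+1)\,p\,\Ex g_0\le\Ex\max_jg_j+(k+1)^3\beta\sup g .
\]
\end{lemma}
\begin{proof}
Let $\hat I=\phi(\sum_{l=0}^kX_l-w+V)$. Conditioning on $(X_l)_{l\ne j}$ gives $\Ex[g_j\mathbf 1\{\hat I=I_j\}]\ge p\,\Ex g_0$. Sum this over $j$. If the $I_j$ are distinct, at most one indicator is nonzero. They fail to be distinct with probability at most $(k+1)^2\beta$.
\end{proof}

A code with success probability $p$ satisfies the hypothesis with $I$ uniform, $X=\Psi(I)$ and $\beta=1/M$. For $\rho\ge1$, taking $k=1$, $w=0$ and $g=1$ on the unit ball gives $\overline p(R)\le1/2$. This is the argument of~\cite{HJBJ}, and it completes Theorem~\ref{thm:small}(a).

To prove Theorem~\ref{thm:formula}(b), we extract a tag system from an arbitrary code. Fix $0<\rho_1<\rho$, and take $\delta\in(0,1/4)$ with $(1+\delta)\rho_1+\delta\le\rho$. Put $k_0=\rho/\delta$, and choose $\gamma>0$ such that
\begin{equation}\label{eq:gamma}
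\sqrt\gamma\,\big(2k_0(\sqrt\rho+1)+k_0^2\big)\le\delta^2 .
\end{equation}

\begin{lemma}[Partition]\label{lem:part}
There is a $J=J(\delta,\gamma)$ with the following property. For every random vector $X$ in the unit ball of any $\mathbb R^n$, there are at most $J$ disjoint cells of total probability at least $1-2\delta$, each of probability at least $\delta/J$, on each of which the conditional covariance of $X$ has operator norm at most $\gamma$.
\end{lemma}
\begin{proof}
Start from the trivial partition. Call a cell bad if its conditional covariance has an eigenvalue above $\gamma$. Let $v$ be a corresponding unit eigenvector and $m$ the conditional mean. Split the cell according to whether $\zeta=\ip{X-m}v$ is positive.

Within the cell $|\zeta|\le2$, so $\Ex|\zeta|\ge\gamma/2$. The split therefore increases $\Ex\|\Ex[X\mid\text{cell}]\|^2$ by at least $\gamma^2/4$ times the probability of the cell. This quantity never exceeds $1$.

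Split all bad cells in each round. After at most $4/(\delta\gamma^2)$ rounds the bad cells have total probability at most $\delta$. There are then at most $J=2^{\lceil4/(\delta\gamma^2)\rceil}$ cells. Discard the bad cells and those of probability below $\delta/J$.
\end{proof}

Take a code with success probability $p$, and condition $(I,X)$ on $X$ lying in one of these cells. The hypothesis of Lemma~\ref{lem:sym} then holds with $p-2\delta$ and $\beta=2/M$. Let $q_a$, $m_a$ and $\Gamma_a$ be the probability, mean and covariance of cell $a$ under the conditioned law. Define a tag system $\set T$ by $u_a=m_a/\sqrt{1+\delta}$.

Let $\set F$ attain $G_{\set T}(\rho_1)$, with all its profiles of size $k$ and with offset $w/\sqrt{1+\delta}$. Since $r_a\ge\delta/(1+\delta)$, we have $k\le k_0$.

Condition on $X_1,\dots,X_k$ lying in cells $a_1,\dots,a_k$ whose profile is in $\set F$. Put $\xi_j=X_j-m_{a_j}$ and $v=\sum_jm_{a_j}-w$. Admissibility gives
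\[
\sum_j(1-\|m_{a_j}\|^2)+\|v\|^2\le(1+\delta)\rho_1 .
\]
Also $\|\xi_j\|^2\le1-\|m_{a_j}\|^2-2\ip{m_{a_j}}{\xi_j}$, because $\|X_j\|\le1$. Therefore
\[
\Big\|\sum_jX_j-w\Big\|^2\le(1+\delta)\rho_1+2\sum_j\ip{v-m_{a_j}}{\xi_j}+\sum_{j\ne l}\ip{\xi_j}{\xi_l}.
\]
We have $\Ex\ip{v-m_{a_j}}{\xi_j}^2\le\gamma(\sqrt\rho+1)^2$ and $\Ex\ip{\xi_j}{\xi_l}^2=\tr(\Gamma_{a_j}\Gamma_{a_l})\le\gamma$. By \eqref{eq:gamma} and Markov's inequality, $\|\sum_jX_j-w\|^2\le\rho$ with conditional probability at least $1-\delta$.

Let $g$ be the indicator that the profile lies in $\set F$ and that $\|\sum_jx_j-w\|^2\le\rho$. By (O2),
\[
\Ex g_0\ge(1-\delta)\,k!\,\omega(\set F)\ge(1-\delta)(\delta/J)^{k_0},\qquad
\Ex\max_jg_j\le(k+1)!\,\omega(\partial\set F).
\]
Lemma~\ref{lem:sym} gives
\[
p-2\delta\le\frac{G(\rho_1)}{1-\delta}+O(1/M),
\]
where the implied constant depends on neither $n$ nor the code. Let $n\to\infty$, then $\delta\downarrow0$, and then $\rho_1\uparrow\rho$. This proves Theorem~\ref{thm:formula}(b).

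\subsection{Converse proof of Theorem~\ref{thm:large}}

Let $\rho$ be large, and put
\[
\lambda=\log\rho,\qquad\eta=\sqrt{\lambda/\rho},\qquad k=\lfloor\rho-\sqrt{\rho\lambda}\rfloor\ge\rho/2 .
\]
Implied constants in this subsection are absolute. Let $\mu$ be the law of $X=\Psi(I)$ with $I$ uniform. We construct a weight $g$ with $\Ex\max_jg_j\le(1+O(\eta))\Ex g_0$. It is the square of Harry's unused energy, multiplied by a factor that oversamples the codewords to which this energy is most sensitive.

\emph{Step 1: the weight.} Let $\|m\|\le1$, and let $\Gamma$ be positive semidefinite with $\tr\Gamma\le1$. Define
\[
b=k\|\Gamma\|_F,\qquad D^2=b^2+\rho\lambda,
\]
\[
\Delta(x)=\sqrt{1000\big(k\lambda\,(x-m)^{\mathsf T}\Gamma(x-m)+\lambda^2\big)},\qquad h(x)=\frac{\Delta(x)^2}{\eta D^2}.
\]
Let $\mu'=(1+h)\mu/Z$, where $Z=\int(1+h)\,d\mu$. The map that sends $(m,\Gamma)$ to the mean and covariance of $\mu'$ is a continuous self-map of a compact convex set. By Brouwer's theorem we may choose $(m,\Gamma)$ to be the mean and covariance of $\mu'$.

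Write $\Ex'$ for expectation when $X_0,\dots,X_k$ are independent with law $\mu'$. Then
\[
\Ex'h(X_0)=\frac{1000\lambda}{k\eta}\cdot\frac{b^2+k\lambda}{D^2}\le2000\eta .
\]
Since $1/Z=\Ex'[1/(1+h(X_0))]$, Jensen's inequality gives $Z\le1+2000\eta$.

Take $w=km$ and, for arguments in the unit ball,
\[
g(x_1,\dots,x_k)=\Big(\rho-\Big\|\sum_l(x_l-m)\Big\|^2\Big)_+^2\ \prod_l\big(1+h(x_l)\big).
\]
Put $\xi_j=X_j-m$, $S_j=\sum_{l\ne j}\xi_l$ and $Q_j=\rho-\|S_j\|^2$. Let $A=(\Ex'(Q_0)_+^2)^{1/2}$. A change of measure gives
\begin{equation}\label{eq:change}
\Ex g_0=Z^kA^2,\qquad
\Ex\max_jg_j=Z^{k+1}\,\Ex'\max_j\frac{(Q_j)_+^2}{1+h(X_j)} .
\end{equation}

\emph{Step 2: $D=O(A)$.} First,
\[
A\ge\Ex'Q_0=\rho-k\tr\Gamma\ge\sqrt{\rho\lambda}.
\]
It remains to show that $b=O(A)$, and we may assume $b\ge1$. Write
\[
f=\|S_0\|^2=\sum_j\|\xi_j\|^2+H,\qquad H=\sum_{j\ne l}\ip{\xi_j}{\xi_l},
\]
with indices in $[k]$. Since $\Ex'f\le\rho$, we have $A\ge\Ex'(\Ex'f-f)_+=\frac12\Ex'|f-\Ex'f|$. The variance of $\sum_j\|\xi_j\|^2$ is at most $4k$. Hence
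\[
\Ex'|H|\le2A+2\sqrt k\le4A .
\]

On the other hand, $\Ex'H^2=2k(k-1)\|\Gamma\|_F^2\ge b^2$. In the expansion of $\Ex'H^4$, a term vanishes if some index occurs only once. Using $\|\xi_j\|\le2$, we bound the other terms as follows.
\begin{itemize}
\item A term with four distinct indices equals $\|\Gamma\|_F^4$ or $\tr\Gamma^4\le\|\Gamma\|_F^4$.
\item A term with three distinct indices has the form $\Ex'\ip{\xi_1}{\xi_2}^2\ip{\xi_1}{\xi_3}^2$ or $\Ex'\ip{\xi_1}{\xi_2}^2\ip{\xi_1}{\xi_3}\ip{\xi_2}{\xi_3}$. By the AM--GM inequality, both are at most $\Ex'(\xi_1^{\mathsf T}\Gamma\xi_1)^2\le4\|\Gamma\|_F^3$.
\item A term with two distinct indices is $\Ex'\ip{\xi_1}{\xi_2}^4\le16\|\Gamma\|_F^2$.
\end{itemize}
So $\Ex'H^4=O(b^4+b^3+b^2)=O(b^4)$. H\"older's inequality gives $\Ex'|H|\ge(\Ex'H^2)^{3/2}(\Ex'H^4)^{-1/2}=\Omega(b)$. Thus $b=O(A)$.

\emph{Step 3: the maximum.} Put $Q=\rho-\|\sum_{l=0}^k\xi_l\|^2$, so that
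\[
Q_j=Q+2\ip{\xi_j}{S_j}+\|\xi_j\|^2 .
\]
Given $\xi_j$, the variable $\ip{\xi_j}{S_j}$ is a sum of independent centered terms bounded by $4$, with total variance $k\,\xi_j^{\mathsf T}\Gamma\xi_j$. Apply Fact~\ref{fact:bern} with $t=4\lambda$. Outside an event of probability at most $(k+1)\rho^{-4}$, every $j$ satisfies
\[
Q_j-Q\le\sqrt{32k\lambda\,\xi_j^{\mathsf T}\Gamma\xi_j}+26\lambda\le\Delta(X_j).
\]
When this holds, the Cauchy--Schwarz inequality gives
\[
(Q_j)_+^2\le\big(Q_++\Delta(X_j)\big)^2\le\big(Q_+^2+\eta D^2\big)\big(1+h(X_j)\big).
\]
The exceptional event contributes at most $(k+1)\rho^{-2}\le1$ to the last expectation in \eqref{eq:change}.

Finally, $Q_+\le(Q_0)_++2|\ip{\xi_0}{S_0}|$ and $\Ex'\ip{\xi_0}{S_0}^2=b^2/k$. With Step 2 we obtain
\[
\Ex'\max_j\frac{(Q_j)_+^2}{1+h(X_j)}\le\Big(A+\frac{2b}{\sqrt k}\Big)^2+\eta D^2+1=(1+O(\eta))A^2 .
\]

\emph{Step 4: conclusion.} By \eqref{eq:change} and the bound on $Z$, we have $\Ex\max_jg_j\le(1+O(\eta))\Ex g_0$. Moreover $\Ex g_0\ge1$, and $h\le1000(4k+\lambda)/(\eta\rho)$ on the unit ball. So $\sup g/\Ex g_0$ is bounded in terms of $\rho$ alone. Letting $M\to\infty$ in Lemma~\ref{lem:sym} gives
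\[
\overline p(R)\le\frac{1+O(\eta)}{k+1}\le\frac1{\rho-K\sqrt{\rho\log\rho}}
\]
for an absolute constant $K$ and all large $\rho$. This completes the proof of Theorem~\ref{thm:large}.

\appendix

\begin{fact}[{\cite[Lemma~2]{CN}}]\label{fact:cap}
Let $z$ be uniform on the unit sphere of $\mathbb R^m$, let $v$ be a unit vector, and let $1/\sqrt{2\pi m}<x<1$. Then $\Pr[|\ip zv|\ge x]\le2(1-x^2)^{(m-1)/2}$.
\end{fact}

\begin{fact}[Bernstein's inequality; see~\cite{BLM}]\label{fact:bern}
A sum of independent centered variables, each of absolute value at most $c$ and with total variance $v$, exceeds $\sqrt{2vt}+2ct/3$ with probability at most $e^{-t}$.
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
Start with $2M$ messages, and draw all $z_c$ independently and uniformly from the unit sphere. There are $e^{nR+o(n)}$ labels. By \eqref{eq:rate} and Fact~\ref{fact:cap}, there is a $\gamma>0$ such that, for large $n$,
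\begin{equation}\label{eq:union}
\sum_c\Pr[\ip v{z_c}\ge\tau_0]\le e^{-\gamma n}\qquad\text{whenever }\|v\|^2\le B .
\end{equation}
Choose $0<\epsilon<\min(\tau_0,\tau_1-\tau_0)$ with $\tau_0\sqrt\rho/(\tau_0-\epsilon)\le\sqrt B$. Let $\set N$ be an $\epsilon$-net of the ball $\|s\|^2\le\rho$, contained in that ball and of size $e^{O(n)}$. For each $s$, let $s^\circ$ be a nearest point of $\set N$. We establish three properties of the random codebook, each of which holds with probability $1-o(1)$.

\emph{Bounded lists.} If $c\in\set H(s)$, then $\ip v{z_c}\ge\tau_0$ for $v=\tau_0s^\circ/(\tau_0-\epsilon)$, and $\|v\|^2\le B$. By independence and \eqref{eq:union}, a given $s^\circ$ has more than $L_0$ such labels with probability at most $e^{-\gamma nL_0}$. For a large constant $L_0$, a union bound over $\set N$ gives $|\set H(s)|\le L_0$ for all $s$.

\emph{No other candidates.} Fix $s^\circ\in\set N$ and $a$. For unit vectors $x$ and $z$, put $F=\sqrt{r_a-1/n}\,x+W$, and let $\set E(x,z)$ be the event
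\[
\|F+s^\circ\|^2\le B,\qquad \ip{F+s^\circ}z\ge\tau_0,\qquad \ip Fz\ge\epsilon .
\]
Let $\beta(z)$ be its probability over $W$ and an independent uniform $x$. After decreasing $\gamma$ if necessary, the third condition gives $\beta(z)\le e^{-\gamma n}$ for every $z$. The first two conditions and \eqref{eq:union} give $\Ex\sum_c\beta(z_c)\le e^{-\gamma n}$. Since $e^y\le1+2y$ on $[0,1]$,
\[
\Pr\Big[\sum_c\beta(z_c)>\frac1n\Big]\le e^{-e^{\gamma n}/n}\prod_c\Ex\, e^{e^{\gamma n}\beta(z_c)}\le\exp\big(2-e^{\gamma n}/n\big).
\]

Now fix a message $i$ as well, and condition on the vectors of all other messages. Let $f(x)$ be the probability, over $W$, that $\set E(x,z_c)$ holds for some label $c$ of another message. The spherical mean of $f$ is determined by the conditioning and is at most $\sum_c\beta(z_c)$. The variables $f(z_{(i,a,t)})$, $t\in[n^2]$, are conditionally independent and lie in $[0,1]$. If their mean is at most $1/n$, Hoeffding's inequality gives
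\begin{equation}\label{eq:f}
n^{-2}\sum_tf(z_{(i,a,t)})\le n^{-1}+n^{-1/3},
\end{equation}
except with probability $\exp(-2n^{4/3})$. There are $e^{O(n)}$ triples $(s^\circ,a,i)$, so with probability $1-o(1)$ the bound \eqref{eq:f} holds for all of them.

\emph{Regular messages.} Call a message regular if its $|\set A|n^2$ vectors have pairwise inner products at most $n^{-1/3}$ in absolute value. By Fact~\ref{fact:cap}, each message is regular with probability $1-o(1)$. By Markov's inequality, at least $M$ messages are regular with probability $1-o(1)$.

Fix a codebook with all three properties, and keep $M$ regular messages. Deleting the others preserves the list bound and \eqref{eq:f}.

The Gram matrix of $(z_{(i,a,t)})_t$ has operator norm at most $1+n^{5/3}$. Therefore
\[
\Ex_T\ip v{z_{c^*}}^2\le2n^{-1/3}\|v\|^2\qquad\text{for every }v .
\]
Apply this to $s$, to $s^\circ$, and to the at most $L_0$ vectors $z_c$ with $c\in\set H(s)$. Chebyshev's inequality and Gaussian tail bounds give (i), with errors that are $o(1)$ uniformly in $(s,i,a)$. They also show that, for $x=z_{c^*}$ and with probability $1-o(1)$,
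\[
\|F+s^\circ\|^2\le r_a+\rho+\nu+o(1)\le B .
\]

Suppose finally that some $c\notin\set H(s)\cup\{c^*\}$ satisfies $\ip{F+s}{z_c}\ge\tau_1$. Then $\ip F{z_c}\ge\epsilon$ and $\ip{F+s^\circ}{z_c}\ge\tau_0$. If $c$ belongs to another message, then either $\|F+s^\circ\|^2>B$ or $\set E(z_{c^*},z_c)$ occurs. By \eqref{eq:f}, this case has probability $o(1)$. If $c$ belongs to message $i$, regularity forces $\ip W{z_c}\ge\epsilon-n^{-1/3}$. A union bound over the $|\set A|n^2$ labels of that message shows that this case also has probability $o(1)$. This proves (ii).
\end{proof}

\end{document}
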